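\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\PoCS}{\mathrm{PoCS}}
\newcommand{\PoCP}{\mathrm{PoCP}}
\newcommand{\dl}{\delta^{\min}}
\newcommand{\du}{\delta^{\max}}

\begin{document}

\title{Competition Among Many Wireless Service Providers:\\ Tight Efficiency Bounds under Weak Linear Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pricing by $N\ge2$ wireless access points (APs) with linear cross-AP interference. The price of competition on social welfare (PoCS) is monopoly welfare divided by oligopoly welfare. For two APs with weak symmetric interference and linear demand, Zhang and Zhang showed that PoCS is at least $3/4$ and has no constant upper bound. We allow any $N$ and asymmetric interference. If demand is linear and the cross-interference matrix has spectral norm at most $\gamma<1$, every pure price equilibrium satisfies
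\[
\frac34<\PoCS<\frac{(2-\gamma)^2}{4(1-\gamma)},
\]
and for each even $N$ every value in this interval occurs. Under the weak-interference condition of Zhang and Zhang, three APs may have no pure equilibrium. For that whole class, with $\gamma$ measured by their condition and linear demand, we show that the bounds hold for all mixed and correlated equilibria once an absolute constant is added to the upper one. If each AP receives and causes total interference at most $\gamma$, the upper bound for pure equilibria extends to every continuously differentiable nonincreasing inverse demand, up to a factor $1+O(N^{-2})$.
\end{abstract}

\section{\textsc{Introduction}}

In a commercial network, prices decide both who is served and how traffic is spread over the infrastructure. A service provider (SP) sets them for its own profit, and users respond to the price together with the congestion they expect. Competition among SPs lowers prices. When the SPs share spectrum, it also leads each of them to disregard the interference that its customers cause elsewhere. It is therefore natural to ask how much welfare competition can gain or lose relative to monopoly.

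For wired networks, where the delay on a link depends on its own flow alone, constant efficiency bounds for price competition are known with inelastic demand \cite{AO} and with concave elastic demand \cite{HTW,Oz}. Spillovers between providers remove such guarantees, as Perakis and Sun \cite{PS} showed for quantity competition. For price competition between interfering access points (APs), Zhang and Zhang \cite{ZZ} introduced the model used here, together with the price of competition on social welfare (PoCS) and on profits (PoCP). For two APs with weak symmetric interference and linear demand, they computed both ratios and obtained the tight bounds $\PoCS\ge3/4$ and $\PoCP\ge1$, with no constant upper bound on either. Their argument rests on explicit duopoly prices and covers neither asymmetric interference nor a third AP.

The closest general results concern profits in markets with differentiated products. Let
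\begin{equation}\label{eq:R}
R(\gamma)=\frac{(2-\gamma)^2}{4(1-\gamma)},\qquad 0\le\gamma<1 .
\end{equation}
Farahat and Perakis \cite{FP} bounded the ratio of centralized to equilibrium profit by $R$, evaluated at the diagonal dominance parameter of a symmetric affine demand system for substitutes. Chen, Jiang and Jasin \cite{CJJ} recently extended this bound to signed and asymmetric cross-price effects and to smooth concave demand, and gave a spectral refinement. Thus the function $R$ is not new, but these results do not give a bound on PoCS in terms of interference. Welfare includes consumers' surplus. Demand at an AP is only piecewise affine and need not be concave. Moreover, the demand matrix is obtained by a matrix inversion and need not be diagonally dominant under weak interference. It is not, for example, on a ring of four APs with gains $2/5$ and a nearly flat inverse demand.

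Our main result, Theorem~\ref{thm:main}, assumes linear demand and a cross-interference matrix of spectral norm at most $\gamma<1$. It states that $3/4<\PoCS<R(\gamma)$ at every pure equilibrium, for every $N\ge2$, and that this is the exact range for every even $N$. The hypothesis includes all symmetric networks with weak interference in the sense of \cite{ZZ}, and it allows asymmetry and APs that carry no traffic. The lower bound is a short extension of the classical monopoly calculation (see, e.g., \cite{AR}). The main work is the upper bound, which says that no larger or less regular network is worse than the worst symmetric duopoly. We compare the equilibrium with an arbitrary flow through the Wardrop inequalities, as is standard in selfish routing \cite{CSS,Pe}, and combine this with bounds on price sensitivity that hold for every set of active APs.

We also treat the entire weak-interference class of \cite{ZZ}. There, with linear demand, we determine the worst PoCS over all correlated equilibria up to an additive constant (Theorem~\ref{thm:weak}), although not exactly. Randomization matters, because three APs can fail to have a pure equilibrium. A unique pure equilibrium does exist under linear demand if each AP receives and causes total interference at most $1/2$ (Theorem~\ref{thm:OE}). Further results cover nonlinear demand and PoCP.

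Section~\ref{sec:model} sets up the model, and Section~\ref{sec:WE} bounds the response of users to a price change. Section~\ref{sec:olig} studies monopoly and oligopoly equilibria, which Section~\ref{sec:comp} compares. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} concludes.

\section{\textsc{System Model}}\label{sec:model}

\subsection{General Model}

We use the model of \cite{ZZ}. The APs are indexed by $\mathcal N=\{1,\dots,N\}$, $N\ge2$. AP $i$ charges $p_i\ge0$ and carries flow $x_i\ge0$, and it is \emph{active} if $x_i>0$. We write $X,Y,V$ for the sums of the entries of vectors $x,y,v$, and $a^+=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

The inverse demand $u$ is continuously differentiable and nonincreasing on $[0,\infty)$, with $w=u(0)>0$. There are two linear conditions.
\begin{itemize}
\item LC1: the congestion at AP $i$ is $l_i(x)=(Ax)_i$, where $A=I+B$ and $B$ has nonnegative entries and zero diagonal.
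\item LC2: $u(X)=w-sX$ with $s>0$.
\end{itemize}
LC1 is assumed throughout. In the notation of \cite{ZZ}, $B_{ij}=\tilde g_{j,i}$ for $i\ne j$, and we allow zero gains. The lemmas stated under LC2 hold for $s=0$ as well.

\begin{defn}[Wardrop Equilibrium]
A flow $x\ge0$ is a Wardrop equilibrium (WE) at prices $p$ if $p_i+l_i(x)\ge u(X)$ for all $i$, with equality at active APs.
\end{defn}

The social welfare of a flow is $\SW(x)=\int_0^Xu-x^TAx$. At a WE, the market disutility $d=u(X)$ is positive, and the total profit $\Pi=p^Tx$ satisfies
\begin{equation}\label{eq:SW}
\Pi=dX-x^TAx,\qquad \SW(x)=\Pi+\int_0^X(u-d).
\end{equation}
Under LC2 the last integral is $sX^2/2$. The conditions below make the WE unique, and we denote it by $x(p)$. A price of $w$ or more attracts no flow, so the SPs choose prices in $[0,w]$.

\begin{defn}[Price Equilibria]
A monopoly equilibrium (ME) is a price vector that maximizes $p^Tx(p)$. An oligopoly equilibrium (OE) is a deterministic price vector in which each $p_i$ maximizes $q\,x_i(q,p_{-i})$ over $q$. A correlated equilibrium (CE) is a random price vector in which, almost surely, each $p_i$ maximizes $q\,\E[x_i(q,p_{-i})\mid p_i]$ over $q$.
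\end{defn}

Every OE and every mixed Nash equilibrium is a CE. At a CE, $\SW$ and $\Pi$ denote expected welfare and expected total profit.

\subsection{Interference Levels and a Paired Example}

Let $r_i=\sum_jB_{ij}$ and $c_i=\sum_jB_{ji}$ be the total interference that AP $i$ receives and causes. For $0\le\gamma<1$ we use three interference conditions.
\begin{itemize}
\item IC1$(\gamma)$: $\|B\|\le\gamma$.
\item IC2$(\gamma)$: $r_i+c_i\le2\gamma$ for all $i$.
\item IC3$(\gamma)$: $r_i\le\gamma$ and $c_i\le\gamma$ for all $i$.
\end{itemize}
Weak interference in \cite{ZZ} means exactly that IC2$(\gamma)$ holds for some $\gamma<1$. IC3 implies IC2, and it implies IC1 because $\|B\|^2\le\max_ir_i\cdot\max_ic_i$. For symmetric $B$, IC2 and IC3 coincide. Each condition implies $\|W\|\le\gamma$, where $W=(B+B^T)/2$. We assume $\|W\|<1$ throughout.

For even $N$, the \emph{paired network} of level $\gamma$ splits the APs into pairs, with $B_{ij}=\gamma$ for partners and $B_{ij}=0$ otherwise. It satisfies all three conditions. For $N=2$ it is the symmetric network of \cite{ZZ}.

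\section{\textsc{Wardrop Equilibrium for Users}}\label{sec:WE}

\subsection{Existence and Uniqueness of Wardrop Equilibrium}

\begin{lem}[Existence and Uniqueness of WE]\label{lem:WE}
Every $p\ge0$ has a unique WE, and $x(p)$ is Lipschitz continuous.
\end{lem}

\begin{IEEEproof}
A WE solves the complementarity problem for $F(x)=p+Ax-u(X)\one$. This map is continuous, and it is strongly monotone because
\[
(x-y)^T(F(x)-F(y))\ge(1-\|W\|)\|x-y\|^2 .
\]
The complementarity problem for a continuous strongly monotone map has exactly one solution \cite[Thm.~2.3.3]{FaP}. Adding the variational inequalities for $p$ and $p'$ gives $(1-\|W\|)\|x(p)-x(p')\|\le\|p-p'\|$.
\end{IEEEproof}

\subsection{Response of Wardrop Equilibrium to Prices}

For $s\ge0$ let $M=A+s\one\one^T$, whose symmetric part is positive definite. For $i\in T\subseteq\mathcal N$ define
\[
\delta_i(T)=1/\big((M_{TT})^{-1}\big)_{ii}>0 .
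\]
Under LC2, this is the price cut that brings AP $i$ one more unit of flow while $T$ is the active set. Let $\delta_i=\delta_i(\mathcal N)$, and let $\dl_i$ and $\du_i$ be the minimum and maximum of $\delta_i(T)$ over $T\ni i$.

The associated \emph{response vector} $z$ is supported on $T$ and satisfies $z_i=1$, $(Mz)_i=\delta_i(T)$, and $(Mz)_j=0$ for $j\in T\setminus\{i\}$.

\begin{lem}[Price Sensitivity]\label{lem:slope}
Let $s\ge0$, $\gamma<1$ and $i\in T$.
\begin{enumerate}
\item[(a)] If $\|W\|\le\gamma$, then $1-\gamma^2\le\delta_i(T)\le1+\gamma^2+s$.
\item[(b)] If IC2$(\gamma)$ holds with $\gamma>0$, and $t_i=(r_i-c_i)/2$, then
\[
\delta_i(T)\ge1-\gamma^2+\frac{\gamma^2t_i^2}{2\gamma^2+s}.
\]
\item[(c)] Let $\theta_N=\min\{1,2/(N-1)\}$. If IC3$(\gamma)$ holds and $T=\mathcal N$, then $\delta_i\le1+\gamma^3+\theta_N$, and $-\gamma-\theta_N\le z_j\le\gamma^2$ for $j\ne i$.
\end{enumerate}
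\end{lem}

\begin{IEEEproof}
Write $z=e+v$, where $e$ is the $i$th unit vector and $v_i=0$. Since $v^TMz=0$, we have $\delta_i(T)=(e+\alpha v)^TMz$ for every real $\alpha$. That is,
\begin{equation}\label{eq:alpha}
\delta_i(T)=1+e^TBv+\alpha\big(v^TBe+\|v\|^2+v^TBv\big)+s(1+\alpha V)(1+V).
\end{equation}

(a) Let $\hat v_j=|v_j|$ and $Q=2e^TW\hat v+\hat v^TW\hat v$. As $W$ is nonnegative with zero diagonal,
\[
\gamma Q\le(\gamma e+\hat v)^TW(\gamma e+\hat v)\le\gamma(\gamma^2+\|v\|^2).
\]
Hence $Q\le\gamma^2+\|v\|^2$. This also holds for $\gamma=0$, when $Q=0$. The absolute values of $e^TBv$, $v^TBe$ and $v^TBv$ sum to at most $Q$. Taking $\alpha=1$ and $\alpha=-1$ in \eqref{eq:alpha} therefore gives
\[
1+\|v\|^2-Q\le\delta_i(T)\le1-\|v\|^2+Q+s,
\]
which proves (a).

(b) The row sums of $W$ are at most $\gamma$, so $v^TBv\ge-\sum_j(\gamma-W_{ij})v_j^2$. Since $W_{ij}\le\gamma$,
\[
\|v\|^2+v^TBv\ge\sum_j(1-\gamma+W_{ij})v_j^2\ge\sum_j\frac{W_{ij}}{\gamma}v_j^2 .
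\]
Fix $\alpha>0$. If $W_{ij}>0$, minimization over $v_j$ and the Cauchy--Schwarz inequality give
\[
(B_{ij}+\alpha B_{ji})v_j+\frac{\alpha W_{ij}}{\gamma}v_j^2
\ge-\frac{\gamma(B_{ij}+\alpha B_{ji})^2}{2\alpha(B_{ij}+B_{ji})}
\ge-\frac\gamma2\Big(\frac{B_{ij}}\alpha+\alpha B_{ji}\Big).
\]
If $W_{ij}=0$, both ends vanish. Also $(1+\alpha V)(1+V)\ge\frac12-\frac14(\alpha+\alpha^{-1})$. Put $a=\gamma^2+s/2$. Using $r_i\le\gamma+t_i$ and $c_i\le\gamma-t_i$ in \eqref{eq:alpha}, we obtain
\[
\delta_i(T)\ge1+\frac s2-\frac12\Big(\frac{a+\gamma t_i}{\alpha}+\alpha(a-\gamma t_i)\Big).
\]
Since $|t_i|\le\gamma$, the supremum of the right side over $\alpha>0$ is $1+s/2-\sqrt{a^2-\gamma^2t_i^2}$. The square root is at most $a-\gamma^2t_i^2/(2a)$, which proves (b).

(c) Let $A'$ and $B'$ be $A$ and $B$ without row and column $i$. Let $b=(B_{ji})_{j\ne i}$, and drop the $i$th entry of $v$. The vectors
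\[
f=(A')^{-1}\one,\qquad g=(A')^{-T}\one,\qquad v^0=-(A')^{-1}b
\]
are the fixed points of $\xi\mapsto\one-B'\xi$, $\xi\mapsto\one-(B')^T\xi$ and $\xi\mapsto-b-B'\xi$. These maps are contractions in the maximum norm. The first two preserve $[0,1]^{N-1}$ and the third preserves $[-\gamma,\gamma^2]^{N-1}$, so the fixed points lie in these boxes.

With $\theta=s(1+V)$, the equations $(Mz)_j=0$ read $v=v^0-\theta f$. Hence
\[
\theta=\frac{s(1-g^Tb)}{1+s\one^Tf},\qquad 0\le g^Tb\le c_i<1 .
\]
We have $N-1=\one^TA'f\le2\,\one^Tf$, and $f=1$ when $N=2$. Thus $0\le\theta\le1/\one^Tf\le\theta_N$. The bounds on $z_j$ follow, and $\delta_i=1+\sum_{j\ne i}B_{ij}z_j+\theta\le1+\gamma^3+\theta_N$.
\end{IEEEproof}

At a WE put $m_i=u(X)-l_i(x)$. Then $m_i\le p_i$, with equality if AP $i$ is active.

\begin{lem}[Demand at One AP]\label{lem:demand}
Assume LC2. Fix $p$, and let $x=x(p)$ and $D(q)=x_i(q,p_{-i})$. Then $D$ is nonincreasing, and
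\begin{align}
D(q)&\ge x_i-(q-p_i)/\dl_i &&\text{for } q\ge p_i,\label{eq:up}\\
D(q)&\ge x_i+(m_i-q)/\du_i &&\text{for } 0\le q\le p_i.\label{eq:down}
\end{align}
\end{lem}

\begin{IEEEproof}
For each $T$, consider the vector supported on $T$ that satisfies the Wardrop equalities on $T$. It is affine in $q$, and the prices $q$ at which it is a WE form a closed interval, possibly empty. These finitely many intervals cover $[0,\infty)$. On each of them, $D$ has slope $-1/\delta_i(T)$ if $i\in T$ and is zero otherwise. This gives monotonicity and \eqref{eq:up}.

If $m_i\le q\le p_i$, then $x$ is still the WE at price $q$, and \eqref{eq:down} is clear. In particular $D(m_i)=x_i$ if $m_i\ge0$. Next, $D(q')>0$ whenever $0\le q'<m_i$. Otherwise the WE at $q'$ would remain a WE at the higher price $p_i$. It would then equal $x$, which forces $q'\ge m_i$. So all slopes of $D$ on $[0,m_i)$ are at most $-1/\du_i$, and \eqref{eq:down} follows.
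\end{IEEEproof}

\section{\textsc{Oligopoly Analysis}}\label{sec:olig}

\subsection{Monopoly Case}

Let $k=\min\{y^TAy:y\ge0,\ Y=1\}$, so that the least congestion cost of a total flow $Y$ is $kY^2$. Clearly $k>0$, and the uniform split shows that $k\le(1+\|W\|)/N$. Let $\SW^*=\max_{y\ge0}\SW(y)$.

\begin{thm}[Monopoly Equilibrium]\label{thm:ME}
Under LC1 and LC2, an ME exists, and every ME has the same welfare $\SW^{\rm ME}$. Moreover,
\begin{equation}\label{eq:ME}
\SW^*=\frac{w^2}{4k+2s},\qquad
\SW^{\rm ME}=\frac{w^2(3s+2k)}{8(s+k)^2}=\Big(1-\frac{s^2}{4(s+k)^2}\Big)\SW^* .
\end{equation}
\end{thm}

\begin{IEEEproof}
By \eqref{eq:SW}, the profit at a WE $y$ is $wY-sY^2-y^TAy$. Over all $y\ge0$, this is maximal exactly when $Y=w/(2(s+k))$ and $y^TAy=kY^2$. Such a maximizer can be induced by prices. Charge $w$ where $y_i=0$, and charge $u(Y)-l_i(y)\le w$ elsewhere. By the first-order condition, the latter price equals $sY+(A^Ty)_i\ge0$. Substitution gives $\SW^{\rm ME}$, and maximizing $wY-(k+s/2)Y^2$ gives $\SW^*$.
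\end{IEEEproof}

\subsection{Oligopoly Case}

At a CE, write $\bar x_i=\E[x_i\mid p_i]$ and $\bar m_i=\E[m_i\mid p_i]$.

\begin{lem}[Equilibrium Prices]\label{lem:prices}
Assume LC2. At every CE, almost surely,
\begin{equation}\label{eq:CE}
\dl_i\bar x_i\le p_i,\qquad \bar m_i\le p_i,\qquad (\bar m_i^+)^2\le4\du_i\,p_i\bar x_i .
\end{equation}
In particular $\Pi>0$. At every OE,
\begin{equation}\label{eq:OEprice}
\dl_ix_i\le m_i^+\le\du_ix_i,\qquad m_i^+x_i=p_ix_i .
\end{equation}
\end{lem}

\begin{IEEEproof}
Take expectations in \eqref{eq:up} and \eqref{eq:down} conditional on $p_i$. If $p_i=w$, then $\bar x_i=0$. Otherwise $p_i\bar x_i\ge(p_i+\varepsilon)(\bar x_i-\varepsilon/\dl_i)$ for small $\varepsilon>0$, which gives the first inequality. The second follows from $m_i\le p_i$. For the third, if $\bar m_i>0$, consider the deviation to the price $\bar m_i/2$.

If $\Pi=0$, the first inequality gives $x=0$ almost surely. Then $\bar m_i=w$, which contradicts the third.

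At an OE, an inactive AP has $m_i^+=0$ by \eqref{eq:CE}. An active AP has $m_i=p_i\ge\dl_ix_i>0$. It also has $p_ix_i\ge(p_i-\varepsilon)(x_i+\varepsilon/\du_i)$ for small $\varepsilon>0$, so $p_i\le\du_ix_i$.
\end{IEEEproof}

The next lemma does not need linear demand.

\begin{lem}[Active APs]\label{lem:active}
If $r_i<1$, then SP $i$ has positive profit at every OE. If $r_i<1$ for all $i$, then every OE satisfies $p_i=\delta_ix_i$ for all $i$, where $\delta_i$ is computed with $s=-u'(X)$.
\end{lem}

\begin{IEEEproof}
At any WE, $x_j\le d$ for all $j$. If AP $i$ were inactive at price zero, we would have $d\le l_i(x)\le r_id<d$. By continuity, a small positive price therefore earns a positive profit. If all profits are positive, then $x>0$ and $0<p_i<w$. The implicit function theorem, applied to the Wardrop equalities, gives $\partial x_i/\partial p_i=-1/\delta_i$. The first-order condition is $p_i=\delta_ix_i$.
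\end{IEEEproof}

\begin{thm}[Oligopoly Equilibrium]\label{thm:OE}
Assume LC1 and LC2, and let $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_N)$.
\begin{enumerate}
\item[(a)] A mixed Nash equilibrium exists whenever $\|W\|<1$.
\item[(b)] Under IC3$(\gamma)$ with $\gamma<1$, the only possible OE is
\begin{equation}\label{eq:cand}
p=\Delta x,\qquad x=w(M+\Delta)^{-1}\one .
\end{equation}
\item[(c)] The prices \eqref{eq:cand} are an OE in every paired network, and in every network satisfying IC3$(1/2)$.
\item[(d)] Some network of three APs satisfies IC2$(0.99)$ and has no OE for all sufficiently small $s>0$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
(a) A game with finitely many players, compact intervals as strategy sets and continuous payoffs has a mixed equilibrium \cite{Gl}. Continuity follows from Lemma~\ref{lem:WE}.

(b) By Lemma~\ref{lem:active}, $p=\Delta x$ and $p+Mx=w\one$.

(c) If $x$ in \eqref{eq:cand} is positive, it is the WE at $p$. Let $z$ be the response vector of AP $i$ for $T=\mathcal N$. When SP $i$ changes its price to $(1-\tau)p_i$, the WE is $x+\tau x_iz$, provided that this vector is nonnegative. The profit is then $(1-\tau^2)p_ix_i$. If the vector is nonnegative at $\tau=-1$, all prices of $2p_i$ or more earn zero.

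In a paired network, $x$ is a positive multiple of $\one$. The matrix $M^{-1}$ is symmetric and positive definite with constant diagonal, so $|z_j|\le1$. Thus $x+\tau x_iz\ge0$ for all $|\tau|\le1$, and no deviation is profitable.

Under IC3$(1/2)$, Lemma~\ref{lem:slope} gives $3/4\le\dl_i\le\delta_i\le17/8$, and $-3/2\le z_j\le1/4$ for $j\ne i$. The contraction $\xi\mapsto(I+\Delta)^{-1}(\one-B\xi)$ maps $[0,4/7]^N$ into $[8/35,4/7]^N$. Its fixed point $\xi$ satisfies $x=w\xi/(1+s\one^T\xi)$. Hence $x>0$ and $x_j\ge\frac25x_i$, so $x+\tau x_iz\ge0$ for $-1\le\tau\le4/15$.

It remains to consider prices $\alpha p_i$ with $0\le\alpha\le11/15$. By \eqref{eq:up}, applied with $\alpha p_i$ as the initial price,
\[
D(\alpha p_i)\le\frac{19}{15}x_i+\frac43\Big(\frac{11}{15}-\alpha\Big)p_i
\le\Big(\frac{301}{90}-\frac{17}{6}\alpha\Big)x_i .
\]
The maximum of $\alpha(\frac{301}{90}-\frac{17}6\alpha)$ is $90601/91800<1$, so these prices are not profitable either.

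(d) Let $w=1$, $\eta=1/25$, and
\[
l_1=x_1+\tfrac32x_2,\qquad l_2=x_2+\tfrac25x_1+\eta x_3,\qquad l_3=x_3+\eta x_2 .
\]
Suppose first that there is an OE with $s=0$. By Lemma~\ref{lem:active}, SPs 2 and 3 have positive profits.

If $x_1>0$, then $p_2=\delta_2x_2\le\frac25x_2$, $x_1\le1-\frac32x_2$ and $x_3\le1$. Thus $1=p_2+l_2\le\frac45x_2+\frac{11}{25}$, so $x_2\ge7/10$. This contradicts $0<x_1\le1-\frac32x_2$. Hence $x_1=0$, and \eqref{eq:OEprice} gives $x_2\ge2/3$.

If $p_1+l_1>1$, AP 1 stays inactive under small changes of $p_2$, so $p_2=(1-\eta^2)x_2$. Then $1\ge(2-\eta^2)x_2$, which is again a contradiction. Hence $p_1+l_1=1$.

A small increase of $p_3$ now raises $x_2$ and leaves AP 1 inactive. A small decrease of $p_3$ activates AP 1, since the response vector for $T=\mathcal N$ is $(\frac{15}4\eta,-\frac52\eta,1)$. The two one-sided optimality conditions of SP 3 are
\[
(1-\eta^2)x_3\le p_3\le(1-\tfrac52\eta^2)x_3 ,
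\]
which is impossible. So there is no OE at $s=0$.

Finally, the WE with slope $s$ and prices $p$ is the WE with slope $0$ and prices $p+sX\one$, and $X\le3$. By Lemma~\ref{lem:WE}, the payoffs converge uniformly as $s\to0$. A limit point of OEs along a sequence $s\to0$ would therefore be an OE at $s=0$.
\end{IEEEproof}

\section{\textsc{Comparison of Monopoly and Oligopoly}}\label{sec:comp}

\subsection{Price of Competition on Social Welfare}

For a given OE or CE, let $\PoCS=\SW^{\rm ME}/\SW$, as in \cite{ZZ}. The following lemma reduces the comparison of two flows to an inequality at each AP. Define
\[
h(\theta)=\frac{3\theta^2}{4(3\theta+2)},\qquad\theta\ge0 .
\]

\begin{lem}[Comparison with an Arbitrary Flow]\label{lem:key}
Assume IC1$(\gamma)$. Let $\theta\ge0$ and $d\in\mathbb R$. Suppose that the vectors $x,q\ge0$ satisfy $q+Ax\ge d\one$ and
\[
(1-\gamma^2)x_i\le q_i\le(1+\gamma^2+\theta)x_i\quad\text{for all }i .
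\]
Then every $y\ge0$ satisfies $dY-y^TAy\le R(\gamma)(1+h(\theta))\,q^Tx$.
\end{lem}

\begin{IEEEproof}
Write $R=R(\gamma)$, $\beta=\gamma^2/(4-2\gamma)$ and $\kappa=1-\gamma/2$, so that $4\beta\kappa=\gamma^2$. Since $B$ and $y$ are nonnegative,
\[
y^TB(x-y)\le y^TB(x-y)^+\le\gamma\|y\|\,\|(x-y)^+\|\le\beta\|y\|^2+\kappa\|(x-y)^+\|^2 .
\]
Together with $dY\le y^T(q+Ax)$, this gives $dY-y^TAy\le\sum_i\Psi_i$, where
\[
\Psi_i=y_i(x_i+q_i)-(1-\beta)y_i^2+\kappa\big((x_i-y_i)^+\big)^2 .
\]
We show that $\Psi_i\le R(1+h(\theta))q_ix_i$. If $x_i=0$, then $q_i=0$ and $\Psi_i\le0$. Otherwise, by homogeneity, take $x_i=1$ and write $\rho=q_i$.

\emph{Case 1: $1-\gamma^2\le\rho<1$.} Here $\gamma>0$, and $1-\beta-\kappa=\gamma(1-\gamma)/(2-\gamma)>0$. Bound the last term of $\Psi_i$ by $\kappa(1-y_i)^2$ and maximize over real $y_i$. This yields
\[
\Psi_i\le\frac{2-\gamma}2+\frac{(2-\gamma)(\rho-1+\gamma)^2}{4\gamma(1-\gamma)}
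=R\rho+\frac{2-\gamma}{4\gamma(1-\gamma)}(\rho-1)(\rho-1+\gamma^2)\le R\rho .
\]

\emph{Case 2: $1\le\rho\le1+\gamma^2+\theta$.} On $0\le y_i\le1$, the derivative of $\Psi_i$ is $1+\rho-2(1-\beta)y_i-2\kappa(1-y_i)\ge0$. So the maximum is attained at some $y_i\ge1$, and
\[
\frac{\Psi_i}{\rho}\le\frac{(1+\rho)^2}{4\rho(1-\beta)}
\le\frac1{1-\beta}\Big(1+\frac{(\gamma^2+\theta)^2}{4(1+\gamma^2+\theta)}\Big).
\]
Split $1+\gamma^2+\theta$ into $2\gamma(1-\gamma)$ and $\theta+1-2\gamma+3\gamma^2$. The second part is at least $\theta+2/3$, so the Cauchy--Schwarz inequality gives
\[
\frac{(\gamma^2+\theta)^2}{4(1+\gamma^2+\theta)}\le\frac{\gamma^3}{8(1-\gamma)}+h(\theta).
\]
For $\gamma=0$ this inequality is immediate. Finally, $R(1-\beta)=1+\gamma^3/(8(1-\gamma))\ge1$. Hence $\Psi_i/\rho\le R+h(\theta)/(1-\beta)\le R(1+h(\theta))$.
\end{IEEEproof}

With linear demand, the extra factor $1+h(\theta)$ is absorbed by consumers' surplus and by the monopolist's own welfare loss. This gives the main result.

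\begin{thm}[Exact Range of PoCS]\label{thm:main}
Let $N\ge2$ and $0\le\gamma<1$. Under LC1, LC2 and IC1$(\gamma)$, every OE satisfies
\[
\frac34<\PoCS<\frac{(2-\gamma)^2}{4(1-\gamma)} .
\]
For every even $N$, each value in this interval is attained, for some $s>0$, at the unique OE of the paired network of level $\gamma$.
\end{thm}

\begin{IEEEproof}
\emph{1) Lower bound.} By \eqref{eq:ME}, $\SW^{\rm ME}>\frac34\SW^*\ge\frac34\SW$.

\emph{2) Upper bound.} By \eqref{eq:OEprice} and Lemma~\ref{lem:slope}(a), Lemma~\ref{lem:key} applies with $q_i=m_i^+$, $d=u(X)$ and $\theta=s$. Moreover $q^Tx=\Pi$. Put $R=R(\gamma)$ and $K=R(1+h(s))$. Maximizing over $y\ge0$ gives $d^2/(4k)\le K\Pi$. Since $d+sX=w$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:SWlow}
\SW\ge\frac{d^2}{4kK}+\frac{(sX)^2}{2s}\ge\frac{w^2}{4kK+2s}.
\end{equation}
Let $\sigma=s/k$. By \eqref{eq:ME} and \eqref{eq:SWlow},
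\[
\PoCS\le\frac{(2K+\sigma)(3\sigma+2)}{4(1+\sigma)^2}
=\frac{2K+\sigma}{2+\sigma+\sigma^2/(3\sigma+2)} .
\]
The right side is less than $R$ if
\begin{equation}\label{eq:need}
2h(s)<\frac{\sigma^2}{3\sigma+2}+\Big(1-\frac1R\Big)\sigma .
\end{equation}
As $N\ge2$, we have $k\le(1+\gamma)/2<1$. Since $3\gamma-1<3\gamma^2$, this gives $3k/2<1+3\gamma^2/4$. Therefore
\[
2h(s)=\frac{3k^2\sigma^2}{2(3k\sigma+2)}
\le\frac{3k}2\cdot\frac{\sigma^2}{3\sigma+2}
<\frac{\sigma^2}{3\sigma+2}+\frac{\gamma^2\sigma}4 .
\]
Now \eqref{eq:need} follows from $1-1/R=\gamma^2/(2-\gamma)^2\ge\gamma^2/4$.

\emph{3) Tightness.} In the paired network, $M\one=\mu\one$ with $\mu=1+\gamma+sN$. By the Sherman--Morrison formula, all $\delta_i$ equal the number $\delta$ given by
\begin{equation}\label{eq:paird}
\frac1\delta=\frac1{1-\gamma^2}-\frac{s}{(1+\gamma)\mu}.
\end{equation}
By Theorem~\ref{thm:OE}, the unique OE has $x_i=w/(\mu+\delta)$ and $p_i=\delta x_i$. Convexity and symmetry give $k=(1+\gamma)/N$, so the monopolist carries $w/(2\mu)$ at each AP at price $w/2$. Thus
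\begin{equation}\label{eq:pair}
\PoCS=\frac{(\mu+\delta)^2(2\mu+sN)}{4\mu^2(2\delta+sN)} .
\end{equation}
This is continuous in $s$ and tends to $R(\gamma)$ as $s\to0$. As $s\to\infty$, $\delta$ stays bounded and \eqref{eq:pair} tends to $3/4$. The intermediate value theorem completes the proof.
\end{IEEEproof}

For $N=2$, \eqref{eq:pair} is the formula obtained in \cite{ZZ}.

\begin{rem}
IC1$(\gamma)$ cannot be replaced by IC2$(\gamma)$ in Theorem~\ref{thm:main}. Two APs with $B_{12}=2/5$ and $B_{21}=0$ satisfy IC2$(1/5)$ and have the OE \eqref{eq:cand}. As $s\to0$, its welfare tends to $41w^2/100$, while $\SW^{\rm ME}\to5w^2/12$. So $\PoCS\to125/123>81/80=R(1/5)$.
\end{rem}

The excess in this remark is always bounded by an absolute constant, even for random prices. The reason is Lemma~\ref{lem:slope}(b): an imbalance between received and caused interference raises the lower bound on an AP's price per unit of flow.

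\begin{thm}[PoCS under General Weak Interference]\label{thm:weak}
Let $N\ge2$ and $0\le\gamma<1$. Under LC1, LC2 and IC2$(\gamma)$, every CE satisfies
\[
\frac34<\PoCS\le\frac1{4(1-\gamma)}+47 .
\]
For every even $N$, the supremum of PoCS over these markets is at least $R(\gamma)>1/(4(1-\gamma))$.
\end{thm}

\begin{IEEEproof}
The lower bound follows from \eqref{eq:ME}, and the last claim follows from the paired network. For the upper bound, put $\varepsilon=1-\gamma$ and $K=1/(4\varepsilon)+32$. It suffices to prove $\SW^*\le K\,\SW$ when $\varepsilon\le1/60$. Indeed, for $\gamma<59/60$ the condition IC2$(59/60)$ also holds, and it gives $K=47$.

Let $\bar d=w-s\,\E X>0$. For every $i$,
\begin{equation}\label{eq:meand}
\bar d=\E\bar m_i+(A\,\E x)_i,\qquad \SW\ge\Pi+\tfrac s2(\E X)^2 .
\end{equation}

\emph{1) The case $s>1$.} Here $\du_i\le3s$, so \eqref{eq:CE} gives $\E\bar m_i\le\sqrt{12s\,\SW}$. The entries of $A$ are at most $2$. Hence, by \eqref{eq:meand},
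\[
w\le\E\bar m_i+3s\,\E X\le(\sqrt{12}+3\sqrt2)\sqrt{s\,\SW}\le\sqrt{60s\,\SW}.
\]
Thus $\SW^*\le w^2/(2s)\le30\,\SW$.

\emph{2) The case $s\le1$.} Let $\lambda=1-30\varepsilon\ge1/2$, and fix $y\ge0$. We use \eqref{eq:meand}, the bounds $r_i\le1+t_i$ and $c_i\le1-t_i$, and
\[
y_i(\bar x_j-y_j)\le\frac\lambda2y_i^2+\frac1{2\lambda}\big((\bar x_j-y_j)^+\big)^2 .
\]
They give $\bar dY-y^TAy\le\sum_i\E\Phi_i$, where
\[
\Phi_i=y_i(\bar x_i+\bar m_i^+)-\Big(1-\frac{\lambda(1+t_i)}2\Big)y_i^2+\frac{1-t_i}{2\lambda}\big((\bar x_i-y_i)^+\big)^2 .
\]
Fix $i$ and abbreviate $\xi=\bar x_i$, $m=\bar m_i^+$, $t=t_i$ and $\pi=p_i\bar x_i$. By \eqref{eq:CE}, Lemma~\ref{lem:slope}(a,b) and $\gamma^2\ge1/2$,
\begin{equation}\label{eq:facts}
(2\varepsilon-\varepsilon^2+t^2/4)\,\xi^2\le\pi,\qquad m\xi\le\pi,\qquad m^2\le12\pi .
\end{equation}
Since $|t|\le4\varepsilon+t^2/(16\varepsilon)$, the first of these inequalities implies
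\begin{equation}\label{eq:absorb}
\Big(\frac12+30\varepsilon+|t|\Big)\xi^2\le\frac\pi{4\varepsilon}+35\varepsilon\xi^2\le\Big(\frac1{4\varepsilon}+18\Big)\pi .
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $y_i\le\xi$, then
\[
\Phi_i\le m\xi+\frac{1+|t|}{2\lambda}\big(2y_i(\xi-y_i)+y_i^2+(\xi-y_i)^2\big)
\le\pi+\Big(\frac12+30\varepsilon+|t|\Big)\xi^2 .
\]
\item If $y_i>\xi$ and $t\le1/2$, then
\[
\Phi_i\le\frac{(\xi+m)^2}{2(1-t)}\le\Big(\frac12+|t|\Big)\xi^2+2m\xi+m^2\le\Big(\frac12+|t|\Big)\xi^2+14\pi .
\]
\item If $y_i>\xi$ and $t>1/2$, then $\xi^2\le16\pi$ by \eqref{eq:facts}, and
\[
\Phi_i\le\frac{(\xi+m)^2}{4(1-\lambda)}\le\frac{30\pi}{120\varepsilon}=\frac{\pi}{4\varepsilon}.
\]
\end{itemize}
With \eqref{eq:absorb}, each possibility gives $\Phi_i\le K\pi$. Summing and maximizing over $y$, we obtain $\bar d^2/(4k)\le K\Pi$. As in \eqref{eq:SWlow}, it follows that $\SW\ge w^2/(4kK+2s)\ge\SW^*/K$.
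\end{IEEEproof}

Under IC3, the shape of the demand curve has little effect on the upper bound.

\begin{thm}[PoCS for Nonlinear Demand]\label{thm:nonlin}
Assume LC1 and IC3$(\gamma)$, and let $u$ be any continuously differentiable nonincreasing function with $u(0)>0$. Every OE satisfies
\[
\PoCS\le R(\gamma)\,\min\Big\{\frac{23}{20},\ 1+\frac{3}{2(N-1)^2}\Big\}
\]
for every choice of ME.
\end{thm}

\begin{IEEEproof}
By Lemmas~\ref{lem:active} and~\ref{lem:slope}(a,c), Lemma~\ref{lem:key} applies with $q=p$, $d=u(X)$ and $\theta=\theta_N$. Put $K=R(\gamma)(1+h(\theta_N))\ge1$. Since $u$ is nonincreasing, $\int_0^Y(u-d)$ is maximal at $Y=X$. So every flow $y\ge0$, including an ME flow, satisfies
\[
\SW(y)=\int_0^Y(u-d)+dY-y^TAy\le\int_0^X(u-d)+K\Pi\le K\,\SW(x).
\]
Finally, $h(\theta_N)\le h(1)=3/20$ and $h(\theta_N)\le3\theta_N^2/8\le3/(2(N-1)^2)$.
\end{IEEEproof}

\subsection{Price of Competition on Profits}

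Let $\PoCP=\Pi^{\rm ME}/\Pi$, where $\Pi^{\rm ME}$ is the monopoly profit. Unlike PoCS, its worst case grows with the number of APs.

\begin{thm}[Bounds on PoCP]\label{thm:PoCP}
Under LC1, LC2 and IC1$(\gamma)$, every OE satisfies
\[
1\le\PoCP\le\frac{sN}{4(1-\gamma^2)}+R(\gamma)\Big(1+\frac s4\Big).
\]
For fixed $s$ and $\gamma$, the coefficient of $N$ cannot be reduced.
\end{thm}

\begin{IEEEproof}
The monopolist can copy the OE prices, so $\PoCP\ge1$. Let $y$ be the ME flow, and apply Lemma~\ref{lem:key} as in Theorem~\ref{thm:main}. Since $h(s)\le s/4$,
\[
\Pi^{\rm ME}=dY-y^TAy+sY(X-Y)\le R(\gamma)\Big(1+\frac s4\Big)\Pi+\frac{sX^2}4 .
\]
By \eqref{eq:OEprice} and Lemma~\ref{lem:slope}(a), $X^2\le N\|x\|^2\le N\Pi/(1-\gamma^2)$. This proves the upper bound. In the paired network, \eqref{eq:paird} gives
\[
\PoCP=\frac{(\mu+\delta)^2}{4\mu\delta}\ge\frac{\mu}{4\delta}
=\frac{sN}{4(1-\gamma^2)}+\frac1{4(1-\gamma)}-\frac{s}{4(1+\gamma)},
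\]
which has the same coefficient of $N$.
\end{IEEEproof}

\section{\textsc{Numerical Illustrations}}\label{sec:num}

Table~\ref{tab} evaluates \eqref{eq:pair} for four APs. Competition does worst when demand is very elastic, that is, when $s$ is small. The column $R(\gamma)$ applies to every network covered by Theorem~\ref{thm:main}. For example, suppose that demand is linear and that each AP receives and causes total interference at most $1/2$. Then the OE exists and is unique, and a merger of all SPs raises welfare by less than $12.5\%$ and lowers it by less than $25\%$, whatever the size and layout of the network.

\begin{table}[ht]
\centering
\caption{PoCS of the paired network with $N=4$}\label{tab}
\begin{tabular}{c|c|cccc}
$\gamma$ & $R(\gamma)$ & $s=0.01$ & $s=0.1$ & $s=1$ & $s=10$\\ \hline
$0$   & $1$     & $0.9997$ & $0.9805$ & $0.8413$ & $0.7621$\\
$0.5$ & $1.125$ & $1.1188$ & $1.0687$ & $0.8778$ & $0.7679$\\
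$0.9$ & $3.025$ & $2.8117$ & $1.8755$ & $0.9604$ & $0.7734$
\end{tabular}
\end{table}

\section{\textsc{Conclusion}}\label{sec:concl}

With linear demand and linear cross-interference of spectral norm at most $\gamma<1$, the values of PoCS at pure equilibria, taken over all networks, fill exactly the interval $(3/4,R(\gamma))$. The worst welfare loss from competition is thus set by the strength of interference and does not grow with the number of SPs, although the worst profit loss does. Two questions remain open: the exact worst case under IC2, which we have determined only up to an additive constant, and the existence of a pure equilibrium under IC3$(\gamma)$ for $1/2<\gamma<1$.

\end{document}
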